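\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\title{Delayed Feedback in Generalised Linear Bandits:\\ A Short Proof by Order of Arrival}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Howson, Pike-Burke and Filippi proved that an optimistic algorithm for generalised linear
bandits has regret $\Ot(d\sqrt{T}+d^{3/2}\E[\tau])$ with high probability when rewards are
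subject to subexponential delays $\tau$. We give a short proof of their theorem. Once the
rounds are listed in the order in which their rewards arrive, the confidence sets are those of
the undelayed problem, and the cost of the delays follows from the Cauchy--Schwarz inequality
and an exchange of two sums. The proof also gives more: the delay term improves to
$\Ot(d\,\E[\tau])$, and the delays need only have a finite mean.
\end{abstract}

\section{Introduction}

In recommender systems and clinical trials, a learner often makes many decisions before it
sees the outcome of the first. The generalised linear bandit with delayed feedback models this
situation. In each of $T$ rounds the learner chooses a $d$-dimensional action from a set that
may change over time. The expected reward is a known function of the inner product of the
action with an unknown vector, and the reward is reported after a random delay.

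With immediate feedback, optimistic algorithms have regret $\Ot(d\sqrt{T})$
\citep{Filippi2010,Abbasi2011}. The analysis rests on the elliptical potential lemma, which
needs every action to enter the design matrix before the next is chosen. Delays break this
requirement. \citet{Howson2023} nevertheless showed that the natural optimistic algorithm,
which ignores the rewards it has not yet received, pays only an additive penalty of
$\Ot(d^{3/2}\E[\tau])$. In this paper, we reprove their theorem by an elementary argument.

\subsection{Related Work}

\citet{Joulani2013} obtained additive delay penalties for $K$-armed bandits by controlling the
number of missing rewards. \citet{Zhou2019} treated generalised linear bandits, with a penalty
that grows with the horizon. For a fixed action set, elimination algorithms have a penalty free
of the dimension \citep{Vakili2023,Yang2023,Schlisselberg2026}. \citet{Yang2023} also give a
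general reduction that pays for one delay per batch of a batched algorithm. These results
concern algorithms other than the one studied here.

The proof of \citet{Howson2023} is the only proof of their theorem that we know. It keeps the
rounds in order of play and tracks three matrices: the total, observed and missing design
matrices $\bar V$, $\bar W$ and $Z$. It writes
$\bar W^{-1}=\bar V^{-1}+\bar V^{-1}Z\bar W^{-1}$ and bounds the last term by trace
inequalities and a spectral comparison. It then needs tail bounds for both the number of missing
rewards and the longest delay, and a supermartingale adapted to the delays for the confidence
sets. \citet[Lemma C.1]{Qiu2025} prove a related potential lemma for online convex
optimisation, which also uses the order of play and involves the longest delay.

We borrow two ideas. The first is to order rounds by arrival, as \citet{Joulani2016} and
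\citet{Ryabchenko2026} do in online convex optimisation. The overlap count in our main proof is
a form of the equality of maximal backlog and maximal dual backlog in Section 3 of the latter.
The second is to compare a stale design matrix with the current one, and to use the trivial
regret bound when they differ too much. This is familiar from rarely switching and batched
bandits \citep{Abbasi2011,Desautels2014,Chan2021}, where the comparison is usually made through
determinants. In particular, \citet{Chan2021} obtain a penalty of $d$ times the batch size for
batches of fixed size.

\subsection{Contributions}

In order of arrival, a single increasing sequence of matrices $U_0\preceq U_1\preceq\cdots$
describes the whole problem. The $k$-th action was chosen using an earlier matrix $U_{n_k}$,
and Cauchy--Schwarz gives
\[
U_{n_k}\succeq\Big(1-\sum_{n_k<j\le k}\ell_j\Big)U_k ,
\]
where the $\ell_j$ are the terms of the ordinary elliptical potential. On summing over $k$,
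each $\ell_j$ is counted at most once per pending reward. This is the entire treatment of the
delays. It needs no inverse identity, spectral comparison, new supermartingale or bound on the
longest delay, and no division into epochs. The only bandit result we quote is the standard
self-normalised inequality for immediate feedback.

The resulting bound is smaller by a factor $\sqrt d$ in the delay term. It holds with high
probability whenever $\E[\tau]<\infty$, which answers a question in the conclusion of
\citet{Howson2023}.

\section{Problem Formulation}

Let $\mathcal A$ be a subset of the Euclidean unit ball of $\mathbb R^d$, let $\mu$ be a known
link function, and let $\theta^*\in\mathbb R^d$ be unknown. In round $t$, the learner picks
$X_t$ from a decision set $\mathcal A_t\subseteq\mathcal A$ and earns
$Y_t=\mu(\ip{X_t}{\theta^*})+\eta_t$. The pseudo-regret is
\[
\hat R_T=\sum_{t=1}^T\hat r_t,\qquad
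\hat r_t=\max_{x\in\mathcal A_t}\mu(\ip{x}{\theta^*})-\mu(\ip{X_t}{\theta^*}).
\]
As usual, we take all maxima to be attained and maximisers to be chosen measurably.

\subsection{Delayed Feedback Learning Setting}

The reward $Y_s$ has a delay $\tau_s\in[0,\infty)$ and is revealed at the end of round
$\lceil s+\tau_s\rceil$. We write $C_s^t=\mathbf 1\{s+\tau_s\le t\}$, so that
$G_t=\sum_{s\le t}(1-C_s^t)$ rewards are missing at the end of round $t$.

As in \citet{Howson2023}, each reward is drawn afresh from a law determined by the action, and
the delays are drawn separately. Formally, $Y_t=F(X_t,\xi_t)$ for a fixed map $F$ and i.i.d.\
variables $\xi_t$. The sequence $(\xi_t)$, the sequence $(\tau_t)$ and an auxiliary random seed
$\omega$ are independent. The set $\mathcal A_t$, and the breaking of ties in round $t$, may
depend on $\omega$ and on everything the learner has seen before that round.

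\subsection{Assumptions}

\begin{assumption}[Subgaussian Noise]\label{a:noise}
For each $x\in\mathcal A$, the noise $\eta=F(x,\xi_1)-\mu(\ip{x}{\theta^*})$ satisfies
$\E[e^{\gamma\eta}]\le e^{\gamma^2R^2/2}$ for all $\gamma\in\mathbb R$.
\end{assumption}

\begin{assumption}[Link Function]\label{a:link}
The function $\mu$ is strictly increasing and differentiable, with $\dot\mu\le L_\mu$. The set
$\Theta\subseteq\mathbb R^d$ of possible parameters is closed and convex, and
$\dot\mu(\ip{x}{\theta})\ge\kappa>0$ on $\mathcal A\times\Theta$. Finally, $\theta^*\in\Theta$
and $\norm{\theta^*}_2\le m_1$.
\end{assumption}

\begin{assumption}[Finite Mean Delays]\label{a:delay}
The delays are i.i.d.\ with $\E[\tau]<\infty$.
\end{assumption}

\citet{Howson2023} also assume bounded noise, an exponential family of rewards, a bound on
$\ddot\mu$ and $(v,b)$-subexponential delays. We need none of these.

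\subsection{Notation}

We write $\norm{x}_A=\sqrt{x^TAx}$, and $A\preceq B$ when $B-A$ is positive semi-definite.
Given a regularisation parameter $\lambda>0$ and a confidence parameter $\delta\in(0,1)$, let
\[
L=\log\Big(1+\frac{T}{d\lambda}\Big),\qquad
\rho=\sqrt\lambda\,m_1+\frac R\kappa\sqrt{dL+2\log(1/\delta)} .
\]
We use $\Ot$ as \citet{Howson2023} do: it hides logarithms and the dependence on the constants
$\lambda$ and $m_1$, so that $\rho=\Ot(R\sqrt d/\kappa)$.

\section{Delayed OFU-GLM}

The algorithm uses the observed design matrix $\bar W_t=\lambda I+\sum_{s\le t}C_s^tX_sX_s^T$.
For the analysis, list the rounds $1,\dots,T$ as $\pi(1),\dots,\pi(T)$ in increasing order of
$s+\tau_s$, breaking ties by $s$. The list includes rounds whose rewards arrive after the
horizon. Define
\[
x_k=X_{\pi(k)},\qquad U_k=\lambda I+\sum_{j\le k}x_jx_j^T,\qquad
N_t=t-G_t,\qquad n_k=N_{\pi(k)-1}.
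\]
The rewards observed by the end of round $t\le T$ are exactly those of the rounds
$\pi(1),\dots,\pi(N_t)$. Thus $x_k$ was chosen knowing the first $n_k$ rewards in the list,
which cannot include its own. Hence
\begin{equation}\label{e:order}
\bar W_t=U_{N_t},\qquad \bar W_{\pi(k)-1}=U_{n_k},\qquad n_k<k.
\end{equation}

\subsection{Estimation Procedure}

Let $\Psi$ be a primitive of $\mu$. The estimate $\hat\theta_t$ is the maximiser over $\Theta$
of the strongly concave function
\[
\mathcal L_t(\theta)=\sum_{s\le t}C_s^t\big(Y_s\ip{X_s}{\theta}-\Psi(\ip{X_s}{\theta})\big)
-\frac{\kappa\lambda}{2}\norm{\theta}_2^2 .
\]
Up to scaling and an additive constant, this is the penalised log-likelihood of
\citet{Howson2023}, in whose notation $\kappa\lambda=\alpha\,a(\phi)$. They define
$\hat\theta_t$ as the root of $\nabla\mathcal L_t$ and apply the bound $\dot\mu\ge\kappa$
between this root and $\theta^*$. Their proof therefore treats the root as a member of $\Theta$,
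which is automatic when $\Theta=\mathbb R^d$. Whenever the root lies in $\Theta$, the two
definitions agree. Remark~\ref{r:theta} shows that some such proviso is necessary.

The confidence sets are
\[
\mathcal C_t=\big\{\theta\in\mathbb R^d:\norm{\theta-\hat\theta_t}_{\bar W_t}\le\sqrt{\beta_t}\big\},
\qquad
\sqrt{\beta_t}=\sqrt\lambda\,m_1+\frac R\kappa
\sqrt{\log\frac{\det\bar W_t}{\lambda^d}+2\log\frac1\delta}.
\]

\begin{lemma}\label{l:conf}
With probability at least $1-\delta$, we have $\theta^*\in\mathcal C_t$ for all $0\le t\le T$.
\end{lemma}
\begin{proof}
See Appendix~\ref{s:conf}. In order of arrival, the data form an ordinary adapted sequence, so
the argument for immediate feedback applies.
\end{proof}

\subsection{Delayed OFU for Generalised Linear Bandits}

Algorithm~\ref{alg} recalls the method of \citet{Howson2023}. It needs no knowledge of the
delay distribution.

\begin{algorithm}[h]
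\caption{Delayed OFU-GLM}\label{alg}
\begin{algorithmic}
\FOR{$t=1$ \TO $T$}
\STATE Choose $(X_t,\tilde\theta_t)\in
\argmax_{(x,\theta)\in\mathcal A_t\times\mathcal C_{t-1}}\mu(\ip{x}{\theta})$ and play $X_t$.
\STATE Collect the rewards that arrive and compute $\mathcal C_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Bounds for Delayed OFU-GLM}

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:noise}--\ref{a:delay} hold and let $\lambda>0$. With probability at
least $1-2\delta$, Delayed OFU-GLM satisfies
\begin{equation}\label{e:main}
\hat R_T\le 2L_\mu\rho\sqrt{dLT}+3L_\mu m_1\,dL\,\big(2+\E[\tau]+\log(T/\delta)\big).
\end{equation}
In particular, for $\lambda\ge1$,
\begin{equation}\label{e:source}
\hat R_T\le\Ot\Big(\frac{dRL_\mu}{\kappa}\sqrt T+\frac{d^{3/2}RL_\mu\E[\tau]}{\kappa}\Big).
\end{equation}
\end{theorem}

Theorem 1 of \citet{Howson2023} is \eqref{e:source} with $\E[\tau]+\min\{v,b\}$ in place of
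$\E[\tau]$ and failure probability $3\delta$, so it follows.

\begin{proof}
Work on the event of Lemma~\ref{l:conf}. Both $\theta^*$ and $\tilde\theta_t$ lie in
$\mathcal C_{t-1}$, and $\sqrt{\beta_{t-1}}\le\rho$ by the determinant bound in
Lemma~\ref{l:pot} of Appendix~\ref{s:standard}. By optimism and Cauchy--Schwarz,
\[
\hat r_t\le\mu(\ip{X_t}{\tilde\theta_t})-\mu(\ip{X_t}{\theta^*})
\le L_\mu\norm{\tilde\theta_t-\theta^*}_{\bar W_{t-1}}\norm{X_t}_{\bar W_{t-1}^{-1}}
\le2L_\mu\rho\,\norm{X_t}_{\bar W_{t-1}^{-1}} .
\]
Also $0\le\hat r_t\le2L_\mu m_1$, because $\mu$ is Lipschitz and
$|\ip{x}{\theta^*}|\le m_1$ for every action $x$. By \eqref{e:order},
\begin{equation}\label{e:round}
0\le\hat r_{\pi(k)}\le\min\big\{2L_\mu m_1,\;2L_\mu\rho\,\norm{x_k}_{U_{n_k}^{-1}}\big\}.
\end{equation}
The following deterministic lemma sums such bounds.

\begin{lemma}\label{l:key}
Let $\norm{x_k}_2\le1$, let $U_k=\lambda I+\sum_{j\le k}x_jx_j^T$, and let $0\le n_k<k$ be
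integers, for $k=1,\dots,T$. Suppose that each integer lies in at most $Q$ of the intervals
$(n_k,k]$. If $B,c\ge0$ and $0\le r_k\le\min\{B,\,c\norm{x_k}_{U_{n_k}^{-1}}\}$ for all $k$,
then
\[
\sum_{k=1}^T r_k\le c\sqrt{dLT}+BQ\,dL .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{s:missing}.
\end{proof}

We may take $Q=1+G_*$, where $G_*=\max_{0\le t<T}G_t$. Indeed, fix $j\in\{1,\dots,T\}$. Among
the indices $k$ with $n_k<j\le k$, consider the one played last, say in round $t$. Then
$N_{t-1}<j$. Every other such $k$ was played before round $t$ and satisfies $k>N_{t-1}$, so its
reward is missing at the end of round $t-1$. There are therefore at most $G_{t-1}$ others.

Lemma~\ref{l:key} and \eqref{e:round} now give
\begin{equation}\label{e:path}
\hat R_T\le2L_\mu\rho\sqrt{dLT}+2L_\mu m_1(1+G_*)\,dL ,
\end{equation}
and it remains to bound $G_*$.

\begin{lemma}\label{l:missing}
With probability at least $1-\delta$, we have
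$1+G_*\le\frac32\big(2+\E[\tau]+\log(T/\delta)\big)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{s:missing}.
\end{proof}

A union bound proves \eqref{e:main}. Now let $\lambda\ge1$, so that $m_1\le\rho$. If $T\ge d$,
then $d\le\sqrt{dT}$, and \eqref{e:main} is $\Ot(L_\mu\rho(\sqrt{dT}+d\,\E[\tau]))$. If $T<d$,
then $\hat R_T\le2L_\mu m_1T\le2L_\mu\rho\sqrt{dT}$. Since $\rho=\Ot(R\sqrt d/\kappa)$, both
cases give \eqref{e:source}.
\end{proof}

\begin{remark}
Taking $\delta=1/T$ for $T\ge2$ bounds the expected regret, as the failure event contributes at
most $4L_\mu m_1$. Moreover, Assumption~\ref{a:delay} enters only in Lemma~\ref{l:missing}. Thus
\eqref{e:path} holds with probability at least $1-\delta$ for any fixed sequence of delays.
\end{remark}

\begin{remark}\label{r:theta}
The theorem fails if $\hat\theta_t$ is the unconstrained root and is allowed to leave the region
where $\dot\mu\ge\kappa$. Take $d=1$, no delays, Bernoulli rewards with logistic $\mu$,
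$\Theta=[-1,1]$, $\kappa=\dot\mu(1)$ and $\theta^*=m_1=R=\lambda=1$. Let $\mathcal A_t=\{1\}$
for $t\le n$ and $\mathcal A_t=\{0,1\}$ afterwards, and put $\delta=(1-\mu(1))^n/4$. With
probability $4\delta$, the first $n$ rewards are zero. The root then solves
$n\mu(\theta)=-\kappa\theta$, so it tends to $-\infty$ as $n$ grows, while the half-width
$\sqrt{\beta_n/(n+1)}$ of $\mathcal C_n$ stays bounded. For a large fixed $n$, we get
$\mathcal C_n\subset(-\infty,0)$. The algorithm then plays $0$, which leaves the confidence set
unchanged, and its regret is linear in $T$. Maximising over $\Theta$ avoids this, and
Theorem~\ref{t:main} covers the logistic model in that form.
\end{remark}

\section{Conclusion}

In order of arrival, Delayed OFU-GLM is an ordinary optimistic algorithm that acts on an earlier
term of its own sequence of design matrices. The delays then cost one elliptical potential for
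each reward that can be pending at a time. This gives the theorem of \citet{Howson2023} with a
smaller delay term and under a first moment condition alone. We have not determined whether the
remaining factor $d$ is optimal for changing action sets.

\appendix

\section{Confidence Sets}\label{s:conf}

\begin{proof}[Proof of Lemma~\ref{l:conf}]
The first step is the usual monotonicity argument for generalised linear models
\citep{Filippi2010}. Put $\Delta=\hat\theta_t-\theta^*$ and $S_t=\sum_{s\le t}C_s^t\eta_sX_s$.
As $\hat\theta_t$ maximises $\mathcal L_t$ over a convex set containing $\theta^*$,
\begin{align*}
0\le\ip{\nabla\mathcal L_t(\hat\theta_t)}{\Delta}
&=\ip{S_t-\kappa\lambda\theta^*}{\Delta}-\kappa\lambda\norm{\Delta}_2^2
-\sum_{s\le t}C_s^t\big(\mu(\ip{X_s}{\hat\theta_t})-\mu(\ip{X_s}{\theta^*})\big)\ip{X_s}{\Delta}\\
&\le\ip{S_t-\kappa\lambda\theta^*}{\Delta}-\kappa\norm{\Delta}_{\bar W_t}^2 ,
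\end{align*}
where we applied the mean value theorem and $\dot\mu\ge\kappa$ to each summand. By
Cauchy--Schwarz and $\bar W_t\succeq\lambda I$,
\begin{equation}\label{e:error}
\norm{\Delta}_{\bar W_t}\le\sqrt\lambda\,m_1+\kappa^{-1}\norm{S_t}_{\bar W_t^{-1}} .
\end{equation}

Now condition on $\omega$ and on all the delays. Then $\pi$ and the $N_t$ are deterministic, and
$\xi_{\pi(1)},\dots,\xi_{\pi(T)}$ are i.i.d.\ with their original law. Let $\mathcal H_k$ be the
$\sigma$-algebra generated by the first $k$ of them. The action $X_t$ is determined by the
earlier actions and decision sets and by the rewards $F(X_{\pi(j)},\xi_{\pi(j)})$ with
$j\le N_{t-1}$. By induction on $t$, both $\mathcal A_t$ and $X_t$ are
$\mathcal H_{N_{t-1}}$-measurable.

Since $n_k<k$, it follows that $x_k$ is $\mathcal H_{k-1}$-measurable. Hence
$\varepsilon_k=\eta_{\pi(k)}$ is $\mathcal H_k$-measurable and, by Assumption~\ref{a:noise},
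$R$-subgaussian given $\mathcal H_{k-1}$. Finally, $S_t=\sum_{j\le N_t}\varepsilon_jx_j$ and
$\bar W_t=U_{N_t}$. By Lemma~\ref{l:self}, with conditional probability at least $1-\delta$, the
right-hand side of \eqref{e:error} is at most $\sqrt{\beta_t}$ for all $t\le T$. Averaging over
the conditioning finishes the proof.
\end{proof}

\section{Missing Proofs}\label{s:missing}

\begin{proof}[Proof of Lemma~\ref{l:key}]
Let $\ell_j=\norm{x_j}_{U_j^{-1}}^2$ and $p_k=\sum_{n_k<j\le k}\ell_j$. For $j\le k$ and any
vector $u$, Cauchy--Schwarz gives
$\ip{u}{x_j}^2\le\ell_j\norm{u}_{U_j}^2\le\ell_j\norm{u}_{U_k}^2$. Summing over $n_k<j\le k$
yields $U_k-U_{n_k}\preceq p_kU_k$, that is,
\[
U_{n_k}\succeq(1-p_k)\,U_k .
\]
If $p_k<1$, inversion gives $\norm{x_k}_{U_{n_k}^{-1}}^2\le\ell_k/(1-p_k)$, and so
$(1-p_k)r_k\le c\sqrt{\ell_k}$. The last inequality is trivial if $p_k\ge1$. Thus
\[
r_k=(1-p_k)r_k+p_kr_k\le c\sqrt{\ell_k}+Bp_k .
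\]
Each $\ell_j$ occurs in at most $Q$ of the sums $p_k$, so
\[
\sum_{k}r_k\le c\sqrt{T\textstyle\sum_j\ell_j}+BQ\sum_j\ell_j ,
\]
and $\sum_j\ell_j\le dL$ by Lemma~\ref{l:pot}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:missing}]
This is the Chernoff form of an estimate of \citet{Joulani2013}. The indicators in $G_t$ are
independent, so
\[
\E\big[2^{G_t}\big]=\prod_{i=0}^{t-1}\big(1+\mathbb P(\tau>i)\big)
\le\exp\Big(\sum_{i\ge0}\mathbb P(\tau>i)\Big)=e^{\E\lceil\tau\rceil}\le e^{1+\E[\tau]} .
\]
By Markov's inequality and a union bound over $t<T$, we have
$2^{G_*}\le Te^{1+\E[\tau]}/\delta$ with probability at least $1-\delta$. Take logarithms and
use $1/\log2<3/2$.
\end{proof}

\section{Standard Results}\label{s:standard}

\begin{lemma}[Self-Normalised Bound; {\citealp[Theorem 1]{Abbasi2011}}]\label{l:self}
Let $(\mathcal H_k)$ be a filtration, let $x_k\in\mathbb R^d$ be $\mathcal H_{k-1}$-measurable,
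and let $\varepsilon_k\in\mathbb R$ be $\mathcal H_k$-measurable with
$\E[e^{\gamma\varepsilon_k}\mid\mathcal H_{k-1}]\le e^{\gamma^2R^2/2}$ for all
$\gamma\in\mathbb R$. Put $U_k=\lambda I+\sum_{j\le k}x_jx_j^T$ with $\lambda>0$. With
probability at least $1-\delta$, for all $k\ge0$,
\[
\norm[\Big]{\sum_{j\le k}\varepsilon_jx_j}_{U_k^{-1}}^2
\le R^2\Big(\log\frac{\det U_k}{\lambda^d}+2\log\frac1\delta\Big).
\]
\end{lemma}

\begin{lemma}[Elliptical Potential Lemma]\label{l:pot}
Let $\norm{x_j}_2\le1$, $U_k=\lambda I+\sum_{j\le k}x_jx_j^T$ and
$\ell_j=\norm{x_j}_{U_j^{-1}}^2$. Then, for all $k\le T$,
\[
\sum_{j\le k}\ell_j\le\log\frac{\det U_k}{\lambda^d}\le dL .
\]
\end{lemma}
\begin{proof}
We have $\det U_{j-1}=\det(U_j-x_jx_j^T)=(1-\ell_j)\det U_j$. Hence
$\ell_j\le-\log(1-\ell_j)=\log\det U_j-\log\det U_{j-1}$, which telescopes. The AM--GM
inequality gives $\det U_k\le(\Tr U_k/d)^d\le(\lambda+T/d)^d$.
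\end{proof}

\end{document}
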